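\documentclass[12pt,floatfix]{revtex4}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}[1][Proof]{\par\noindent\textit{#1.} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\aperc}{\alpha_{\mathrm{p}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Sharp satisfiability transitions in Boolean problems: percolation or a jump}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider random formulae in $N$ Boolean variables whose clauses are drawn from
an arbitrary fixed distribution on relations. We assume only the two conditions
that a sharp transition requires: no constant assignment satisfies every relation,
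and all tree and unicyclic formulae are satisfiable. We prove that the transition
occupies at most $N^{1-c}$ clauses, that it cannot lie above the percolation point
of unit implications, and that at any density a fixed amount above the transition
every assignment violates a linear number of clauses. If the transition stays
bounded away from the percolation point, then it occupies $\Theta(\sqrt N)$
clauses, and the fraction of forbidden clauses jumps during the last $O(1)$
satisfiable steps. In that case the counts of subformulae with at most $J$ clauses
predict its location to within $O(\sqrt{N/J})$. All of these conclusions hold for
positive $1$-in-$K$-SAT, $K$-SAT and $K$-XOR-SAT with $K\geq3$.
\end{abstract}

\maketitle

\section{Introduction}

For three decades random constraint satisfaction problems have been common ground
for computer science, probability and statistical physics. They serve as test cases
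for classical and quantum algorithms \cite{farhi}, and they have a phase transition:
as clauses are added to a formula in $N$ variables, the probability that it is
satisfiable drops from near one to near zero. One would like to know where this
happens, how wide the critical window is, and whether the set of solutions changes
continuously. The width is usually written as $N^{1-1/\nu}$ clauses, where $\nu$ is
the finite-size scaling exponent \cite{ks}.

Two kinds of behavior have been observed. In $2$-SAT, and in $1$-in-$K$-SAT with
random negations \cite{acim}, satisfiability is lost when chains of implications
percolate. For $2$-SAT the exponent is $\nu=3$ \cite{bbckw}. For $3$-SAT, Monasson
\textit{et al.} \cite{mzkst} predicted instead that a finite fraction of the
variables freezes at once. Knysh, Smelyanskiy and Morris \cite{ksm} studied
$K$-XOR-SAT, $K$-SAT and positive $1$-in-$K$-SAT, and they contrasted the last of
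these with its percolative, randomly negated version. They traced the weakness of
the annealing bound to irrelevant clauses, which also force $\nu\geq2$
\cite{wilson}, and they suppressed the resulting fluctuations by fixing the
parameters of a locally trimmed core. Their work suggests two general questions.
Are these two kinds of transition the only ones? And does local structure account
for all of the fluctuations in the location of the transition?

For general Boolean relations, the criterion of Friedgut \cite{friedgut} was used by
Creignou and Daud\'e \cite{cd} and by Istrate \cite{istrate} to decide when the
window is $o(N)$. That method gives no power saving. For $K$-SAT much more is now
known. Carenini \cite{carenini} obtained a power saving and proved that the
threshold converges; see \cite{gamarnik} for an account of a second proof, and
\cite{zakharov} for not-all-equal constraints. OpenAI \cite{oaivar} showed that the
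window is $\Theta(\sqrt N)$. OpenAI \cite{oaicomp} and Panchenko \cite{panchenko}
showed that linearly many clauses are violated above the threshold, as conjectured
in \cite{cghs}. Achlioptas and Vorobyev \cite{av} determined the value of the
threshold. The deletion estimate of \cite{carenini,oaicomp,panchenko} uses the fact
that one value of a variable satisfies a clause outright. A general relation has no
such property, and $1$-in-$K$-SAT already lacks it.

In this paper we answer both questions for every Boolean ensemble with a sharp
transition. Either the transition approaches the percolation point, which is read
off from a $2\times2$ matrix, or it has $\nu=2$ and the fraction of forbidden
clauses jumps just before satisfiability is lost. In the second case the counts of
small subformulae explain the fluctuations to leading order. In both cases the
window is polynomially small, and the threshold for exact satisfiability coincides
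with the threshold for violating $o(N)$ clauses. We do not address the convergence
of the threshold as $N\to\infty$.

Our method bounds the amount by which one extra clause shortens the life of a
growing formula. It has two steps. First we show that a constraint on randomly
chosen variables can be exchanged for any other constraint that allows the same
patterns on small subsets, at a cost whose tail decays like a high power. Then we
show that, below percolation, adding a clause to a suitable neighborhood is an
exchange of this kind. We start from the observation of Abbe and Montanari \cite{am}
and of Carenini \cite{carenini} that random clauses quickly destroy a set of
assignments with many frozen variables. We amplify it by passing to a ``spread''
subfamily, a device from work on sunflowers and expectation thresholds
\cite{alwz,fknp}. The idea of bounding the variance through the cost of one clause
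is taken from OpenAI's work \cite{oaivar,gamarnik}.

Section \ref{sec:model} defines the ensembles and states the results. Sections
\ref{sec:random} and \ref{sec:clause} carry out the two steps, and
Section \ref{sec:transition} deduces the theorems. Section \ref{sec:samples}
treats sample problems, and we conclude in Section \ref{sec:summary}. The Appendix
lists the standard facts about Poisson processes that we use.

\section{\label{sec:model}Boolean ensembles}

An \emph{ensemble} consists of an integer $K\geq2$ and a family of relations
$R\subseteq\{0,1\}^K$ with positive probabilities $p_R$. Shorter constraints are
included by adding coordinates on which the relation does not depend. A random
clause consists of a random relation and a uniform ordered $K$-tuple of distinct
variables from $[N]$. We write $\pi$ for its law, and $F_M$ for the formula formed by
the first $M$ terms of an independent sequence of clauses. For $M\leq0$ this formula
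is empty. Paths and cycles of a formula are those of its variable--clause incidence
graph.

We call the ensemble \emph{admissible} if it has the following two properties.
\begin{enumerate}
\item[(A1)] For each $b\in\{0,1\}$, some relation omits $(b,\dots,b)$.
\item[(A2)] Every connected formula with at most one cycle is satisfiable.
\end{enumerate}
Both are necessary for a sharp transition. Without (A1) every formula is
satisfiable. Without (A2) a bounded unsatisfiable subformula appears, with
probability bounded away from zero, at every positive density.

In an admissible ensemble \emph{every coordinate of every relation takes both
values}. Indeed, suppose that some relation forces one of its coordinates to equal
$b$. Attach a copy of it to each variable of a clause that omits $(b,\dots,b)$. The
result is an unsatisfiable tree.

\subsection{Concept of a \textit{percolation point}}

For positions $i\neq j$, write $(j,b')\Rightarrow(i,b)$ in $R$ if every $x\in R$
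with $x_j=b'$ has $x_i=b$. A clause on the variables $v_1,\dots,v_K$ with this
relation then gives an \emph{implication} from the literal $(v_j,b')$ to the literal
$(v_i,b)$. Define a $2\times2$ matrix by
\begin{equation}
D_{bb'}=\sum_R p_R\,\#\{(i,j):\ (j,b')\Rightarrow(i,b)\text{ in }R\}.
\end{equation}
At density $\alpha=M/N$, a literal with value $b$ is implied on average by
$\alpha D_{bb'}$ literals with value $b'$. The \emph{percolation point} $\aperc$ is
the reciprocal of the spectral radius of $D$. It is infinite when $D$ is nilpotent.

\subsection{Statement of the results}

Let $M_*$ be the least $M$ for which $F_M$ is unsatisfiable. Let $M_N$ be the least
$M$ with $\PP(M_*\leq M)\geq1/2$, and put $\alpha_N=M_N/N$.

\begin{theorem}\label{thm:all}
For every admissible ensemble there is a constant $C$ such that the following hold
for $0<\eps\leq1/2$ and $N\geq\eps^{-C}$.
\begin{enumerate}
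\item[(a)] $\alpha_N\leq\aperc+\eps$.
\item[(b)] If $M\leq(\alpha_N-\eps)N$, then $F_M$ is satisfiable with probability at
least $1-\eps^{-C}/N$.
\item[(c)] If $M\geq(\alpha_N+\eps)N$, then with probability at least
$1-\exp(-\eps^CN)$ every assignment violates at least $\eps^CN$ clauses of $F_M$.
\end{enumerate}
\end{theorem}

The choice $\eps=N^{-1/(2C)}$ gives a window of $O(N^{1-1/(2C)})$ clauses.

For a satisfiable formula $F$, define its \emph{forbidden fraction} by
\begin{equation}
\varphi(F)=\pi\{a:\ F+a\text{ is unsatisfiable}\}.
\end{equation}
This is the clause-based version of the backbone \cite{ibp}. For $K$-SAT with a
fraction $x$ of frozen variables it equals $(x/2)^K+O(1/N)$.

\begin{theorem}\label{thm:jump}
Fix an admissible ensemble and $\eps>0$. There are constants $c,C>0$ such that the
following hold for all large $N$ with $\alpha_N\leq\aperc-\eps$.
\begin{enumerate}
\item[(a)] \emph{Width.} We have $cN\leq\Var M_*\leq CN$. For $0<t\leq N$,
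\[
\PP(M_*\geq M_N+t)\leq3\ee^{-ct^2/N},\qquad \PP(M_*\leq M_N-t)\leq CN/t^2 .
\]
For every fixed $\delta>0$, $\PP(|M_*-M_N|\leq\delta\sqrt N)\leq C\delta+o(1)$.
\item[(b)] \emph{Jump.} For all $\delta>0$, $j\geq1$ and $\gamma>0$,
\[
\PP\big(\varphi(F_{M_*-1})\leq\delta\big)\leq C\big(\sqrt\delta+N^{-1}\big),\qquad
\E\,\varphi(F_{M_*-j})\leq C_\gamma\big(j^{-\gamma}+N^{-2}\big),
\]
where $C_\gamma$ may also depend on $\gamma$.
\item[(c)] \emph{Local origin of the fluctuations.} Let $M_0$ be an independent
Poisson variable with mean $M_N-N^{2/3}$. Let $X_J$ list the number of copies in
$F_{M_0}$ of each connected formula with at most $J$ clauses. There are functions
$\Phi_{N,J}$ such that, for fixed $J\geq1$ and $\delta>0$,
\[
\PP\big(|M_*-\Phi_{N,J}(X_J)|>\delta\sqrt N\big)\leq\frac{C}{\delta^2J}+o(1).
\]
\end{enumerate}
\end{theorem}

When $\aperc=\infty$, the condition on $\alpha_N$ is automatically satisfied.

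\subsection{Lifetimes}

Until Section \ref{sec:width}, the constants $c,C>0$ depend only on the ensemble and
on explicitly fixed parameters, and not on $\eps$. They may change from line to line.
It suffices to prove the theorems for small $\eps$, and we assume $N\geq\eps^{-C}$
throughout.

We use (A1) in the following form. If $\beta N\geq2K$ variables are assigned the same
value, then
\begin{equation}\label{eq:kill}
\pi\{a:\ a\text{ lies on these variables and is violated}\}\geq c\beta^K .
\end{equation}
In particular, every assignment violates a random clause with probability at least
$c$. This gives the annealing bound $\PP(M_*>M)\leq2^N\ee^{-cM}$. Hence there is a
constant $A_0$ with $\PP(M_*>A_0N)\leq\ee^{-N}$. We set
\begin{equation}
A=\min(\aperc-\eps/2,\ A_0+1),\qquad T=AN .
\end{equation}

Let the clauses arrive at the times of an independent Poisson process of rate one,
and let $F(t)$ be the formula at time $t$. The \emph{lifetime} $\tau(\sigma)$ of an
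assignment $\sigma$ is the arrival time of the first clause that it violates, or $T$
if that is smaller. Put
\begin{equation}
H=\max_\sigma\tau(\sigma),\qquad
H_a=\max_{\sigma\text{ satisfies }a}\tau(\sigma),\qquad \Delta_a=H-H_a .
\end{equation}
For $t<T$, the formula $F(t)$ is satisfiable exactly when $H>t$. We call $\Delta_a$
the \emph{cost} of the clause $a$. Inserting $a$ at time $t$ lowers $H$ by at most
$\Delta_a\one\{t<H\}$.

\section{\label{sec:random}Constraints on randomly chosen variables}

In this section we fix a set $V\subseteq[N]$ with $|V|\geq N/2$ and keep only the
clauses that lie inside $V$. Let $\tau_V$ and $H_V$ be the corresponding lifetimes.
For $S\subseteq\{0,1\}^V$ put $h(S)=\max_{\sigma\in S}\tau_V(\sigma)$, with
$h(\emptyset)=0$. We also fix parameters
\begin{equation}\label{eq:range}
\lambda\geq0,\qquad 1\leq g\leq T,\qquad \lambda g\leq1,
\end{equation}
and write $\kappa=1/(K+2)$. To reach exponentially small probabilities we work with
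the tilted law $\QQ_V$ of the clause process. It has density
$\ee^{\lambda H_V}/Z_V$, where $Z_V=\E\,\ee^{\lambda H_V}$.

\subsection{Cost of prescribing values}

\begin{lemma}\label{lem:pin}
Fix $\delta\in(0,1)$. Let $S\subseteq\{0,1\}^V$ and $\eta\in\{0,1\}^L$ be
deterministic, with $L\leq g^\kappa$. For $y\in V^L$ let
$S_y=\{\sigma\in S:\sigma_{y_i}=\eta_i\text{ for all }i\}$. Write $\PP_y$ for
probability over a uniform $y$, with the clauses held fixed. Then
\[
\QQ_V\Big[\,\PP_y\big(h(S_y)<h(S)-g\big)>\delta\,\Big]\leq C\exp(-cg^\kappa).
\]
\end{lemma}

\begin{pf}
We may assume $L\geq1$. Put $u=g/L$ and $\beta=\delta/(2L)$. For a set $U$ of
assignments let $U(t)=\{\sigma\in U:\tau_V(\sigma)>t\}$. Call $U$ \emph{rigid} if
$h(U)>u$ and at least $\beta|V|$ variables are constant on $U(h(U)-u)$. We claim that
for every deterministic $U$,
\begin{equation}\label{eq:rigid}
\QQ_V(U\text{ is rigid})\leq\exp(\lambda u-c\beta^Ku).
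\end{equation}

Let $\zeta\leq T$ be the first time $t$ at which at least $\beta|V|$ variables are
constant on $U(t)$, where all variables count as constant on the empty set. This is a
stopping time. If $U(\zeta)\neq\emptyset$, then at least $\beta N/4\geq2K$ variables
are frozen to one common value. By (\ref{eq:kill}), the clauses violated by all of
$U(\zeta)$ arrive at rate at least $c\beta^K$. If $U$ is rigid, then
$\zeta+u\leq h(U)$. So $U(\zeta)\neq\emptyset$, and none of these clauses arrives in
$(\zeta,\zeta+u)$.

Cut the interval $(\zeta,\zeta+u]$ out of the process and move all later arrivals
back by $u$. By the strong Markov property the new process has the original law.
Given the past at $\zeta$, it is independent of the part cut out. Its lifetime
$H_V'$ satisfies $H_V\leq H_V'+u$. Therefore
\[
\E\big[\ee^{\lambda H_V};\,U\text{ is rigid}\big]
\leq\ee^{\lambda u}\,\ee^{-c\beta^Ku}\,\E\,\ee^{\lambda H'_V},
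\]
which is (\ref{eq:rigid}).

Now let $S_j$ be obtained from $S$ by imposing the first $j$ prescriptions. If $S_j$
is not rigid, then $h(S_{j+1})<h(S_j)-u$ for at most a fraction $\beta$ of the choices
of $y_{j+1}$. Hence
\[
\PP_y\big(h(S_y)<h(S)-g\big)\leq\frac\delta2+\sum_{j<L}\PP_y(S_j\text{ is rigid}).
\]
For fixed $y$ the sets $S_j$ are deterministic, so (\ref{eq:rigid}) applies to them.
By Markov's inequality, the sum exceeds $\delta/2$ with $\QQ_V$-probability at most
$(2L/\delta)\exp(1-c\beta^Ku)$. Finally,
$\beta^Ku=(\delta/2)^Kg/L^{K+1}\geq(\delta/2)^Kg^\kappa$.
\end{pf}

\subsection{Improved bound for exchanging constraints}

Lemma \ref{lem:pin} allows a fraction $\delta$ of the tuples $y$ to fail. We need a
failure probability that is a high power of $1/g$. The next lemma supplies the
amplification. It says that a family of tuples which is not too sparse is easy to
hit once a few coordinates have been fixed.

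\begin{lemma}\label{lem:spread}
Let $m,n,r\geq1$ be integers with $\rho=n/(2m)\geq1$. Let
$\mathcal B\subseteq V^m$ have density greater than $\rho^{-r}$. Then there are
$W\subseteq[m]$ with $|W|<r$ and $z\in V^W$ with the following property. Draw $n$
independent uniform candidates from $V$ for each coordinate outside $W$. With
probability greater than $1/2$, some choice of one candidate for each such coordinate
completes $z$ to an element of $\mathcal B$.
\end{lemma}

\begin{pf}
Let $q(W,z)$ be the probability that a uniform $x$ lies in $\mathcal B$, given
$x_W=z$. Choose $(W,z)$ to maximize $\rho^{-|W|}q(W,z)$, and write $q=q(W,z)$.
Comparison with $W=\emptyset$ gives $\rho^{-|W|}q>\rho^{-r}$, so $|W|<r$. By
maximality, fixing $k$ further coordinates leaves a conditional probability of at most
$\rho^kq$.

Let $m'=m-|W|$, and let $Y$ count the successful choices, so that $\E Y=n^{m'}q$.
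There are at most $\binom{m'}kn^{2m'-k}$ ordered pairs of choices that select the same
candidate in exactly $k$ coordinates. Each such pair succeeds with probability at most
$\rho^kq^2$. Thus
\[
\E Y^2\leq(\E Y)^2(1+\rho/n)^{m'}\leq\ee^{1/2}(\E Y)^2,
\]
and $\PP(Y>0)\geq\ee^{-1/2}>1/2$.
\end{pf}

For a set of patterns $\mathcal P\subseteq\{0,1\}^m$ and a tuple $x\in V^m$, put
\[
h_{\mathcal P}(x)=h\big(\{\sigma:(\sigma_{x_1},\dots,\sigma_{x_m})\in\mathcal P\}\big).
\]

\begin{lemma}\label{lem:exchange}
Fix $r\geq1$. Let $\mathcal P,\mathcal P'\subseteq\{0,1\}^m$. Suppose that for every
set $W$ of fewer than $r$ coordinates, the projection of $\mathcal P$ on $W$ is
contained in that of $\mathcal P'$. Let $x\in V^m$ be uniform and independent of the
clauses, which have law $\QQ_V$. Then the probability that
$h_{\mathcal P'}(x)<h_{\mathcal P}(x)-g$ is at most $Cm^{2r}g^{-\kappa r}$.
\end{lemma}

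\begin{pf}
The claim is trivial unless $m\geq1$ and $g^\kappa\geq4m^2$. Put
$n=\lfloor g^\kappa/m\rfloor$, so that $\rho=n/(2m)\geq g^\kappa/(4m^2)\geq1$.

For each $W$ with $|W|<r$, and each $\xi$ in the projection of $\mathcal P$ on $W$, fix
an extension $\xi'\in\mathcal P'$. For $z\in V^W$ let
$S^{z,\xi}=\{\sigma:\sigma_z=\xi\}$. Draw an array $y$ of candidates as in
Lemma \ref{lem:spread}. Let $S^{z,\xi}_y$ be the subset of $S^{z,\xi}$ in which
\emph{all} candidates for coordinate $j$ take the value $\xi'_j$, for every
$j\notin W$. This involves at most $nm\leq g^\kappa$ prescriptions.

Call $(W,z)$ \emph{exceptional} if, for some $\xi$,
\[
\PP_y\big(h(S^{z,\xi}_y)<h(S^{z,\xi})-g\big)>2^{-r}.
\]
This property depends on the clauses. Since $x$ is independent of them,
Lemma \ref{lem:pin} shows that some restriction $(W,x_W)$ is exceptional with
probability at most $Cm^r\exp(-cg^\kappa)$.

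Now fix the clauses. Let $\mathcal B$ be the set of tuples $x$ that satisfy
$h_{\mathcal P'}(x)<h_{\mathcal P}(x)-g$ and have no exceptional restriction. It remains
to show that $\mathcal B$ has density at most $\rho^{-r}$. Suppose not, and take $(W,z)$
from Lemma \ref{lem:spread}. It is a restriction of an element of $\mathcal B$, so it is
not exceptional. There are at most $2^{r-1}$ choices of $\xi$. Hence, with probability
at least $1/2$ over $y$,
\begin{equation}\label{eq:allxi}
h(S^{z,\xi}_y)\geq h(S^{z,\xi})-g\quad\text{for every }\xi .
\end{equation}
So some array $y$ satisfies (\ref{eq:allxi}) and also contains a completion
$x\in\mathcal B$ of $z$. Let $\sigma$ attain $h_{\mathcal P}(x)$, which is positive, and
put $\xi=\sigma_z$. Every member of $S^{z,\xi}_y$ shows the pattern $\xi'\in\mathcal P'$
on $x$. Therefore
\[
h_{\mathcal P'}(x)\geq h(S_y^{z,\xi})\geq h(S^{z,\xi})-g\geq h_{\mathcal P}(x)-g,
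\]
which contradicts $x\in\mathcal B$.
\end{pf}

\section{\label{sec:clause}A single clause}

Fix a clause $a$, regarded as an addition to $F(T)$. Fix also an integer $r\geq1$, and
let $\ell$ be the least integer with $2^\ell>r+1$. We construct a neighborhood of $a$ in
which fewer than $r$ boundary values cannot obstruct $a$.

\subsection{Neighborhood of a clause}

A \emph{trail} is a sequence $v_0,e_1,v_1,\dots,e_k,v_k$, where the $e_i$ are distinct
clauses of $F(T)$ and $v_{i-1},v_i$ are distinct variables of $e_i$. Clauses with
different arrival times count as distinct. Given values $b_0,\dots,b_k$, we call step $i$
a \emph{break} unless $e_i$ gives an implication from $(v_i,b_i)$ to $(v_{i-1},b_{i-1})$.
The \emph{weight} of a trail is its least number of breaks over all choices of values.
The \emph{depth} of a variable is the least weight of a trail that leads to it from a
variable of $a$.

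Let $I$ be the set of variables of depth less than $2\ell$. It contains the variables of
$a$. Let $B$ be the set of clauses of $F(T)$ that meet $I$, and put $s=|B|+1$. The
variables of $B$ outside $I$ form the \emph{boundary}. The formula $B+a$ is connected.
We call it \emph{complex} if it has more than one cycle.

An initial segment of a trail weighs no more than the whole trail. Consequently the event
$\{I=I_0\}$ is determined by the clauses that meet $I_0$. Also, both $s$ and the indicator
that $B+a$ is complex can only increase when clauses are added.

\begin{lemma}\label{lem:size}
For each fixed $j$ we have $\E s^j\leq\eps^{-C}$. Moreover,
$\PP(B+a\text{ is complex})\leq\eps^{-C}N^{-2}$.
\end{lemma}

\begin{pf}
A \emph{$j$-bundle} is a list of at most $j$ trails of weight at most $2\ell$, with no
clause in common, each starting at a variable of $a$ or of a clause listed earlier. Each
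clause of a bundle is entered through one variable. We call any of its other variables a
\emph{repeat} if it already occurs in $a$ or in an earlier clause. The number of repeats
equals the cycle rank of the formula formed by $a$ and the bundle.

We count bundles with the Mecke formula (P1). From a given variable, a step that is an
implication from value $b'$ to value $b$ has total intensity $AD_{bb'}$. An arbitrary step
has total intensity $AK(K-1)$. Put $\theta=\max(1/2,A/\aperc)\leq1-c\eps$, so that
$\|(AD)^k\|\leq C(k+1)\theta^k$. For a bundle with $k$ clauses there are polynomially many
choices for the lengths of the trails, the places where they start, and the positions of
their at most $2\ell j$ breaks. The expected number of $j$-bundles with $k$ clauses is
therefore at most
\begin{equation}\label{eq:bundle}
C(k+1)^C\theta^k .
\end{equation}
In this count the variables of a clause, other than the entry variable, are uniform subject
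to being distinct. Each is a repeat with conditional probability at most $K(k+1)/(N-K)$.
So for bundles with at least two repeats, (\ref{eq:bundle}) holds with an extra factor
$N^{-2}$ and a larger $C$. The sum of (\ref{eq:bundle}) over $k$ is at most $\eps^{-C}$.

Every $e\in B$ is the last clause of some trail $P_e$ of weight at most $2\ell$ that starts
in $a$ and uses only clauses of $B$. Given $j$ clauses of $B$, take their trails in turn.
From each trail keep the part after the last clause that is already listed. This produces a
$j$-bundle containing all $j$ clauses. A bundle with $k$ clauses arises from at most $k^j$
such $j$-tuples, and the bound on $\E s^j$ follows.

Suppose now that $B+a$ is complex. Let $P_a$ be the empty trail. The cycle space of $B+a$ is
spanned by the closed walks that go from $a$ along $P_e$ to $e$, cross a shared variable to
$e'$, and return along $P_{e'}$. Two of these walks are linearly independent. Hence $a$ and
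the clauses of some four trails form a formula of cycle rank at least two. List the clauses
of these trails in order, skipping those already listed, and stop at the second repeat.
Whenever a run of new clauses is interrupted by an old clause, the run ends in a repeat. So
we obtain a $6$-bundle with at least two repeats, and the second bound follows.
\end{pf}

\begin{lemma}\label{lem:tree}
Suppose that $B+a$ is not complex. Let $\Gamma\subseteq B$, let $\sigma$ satisfy $\Gamma$,
and let $W$ be a set of fewer than $r$ boundary variables. Then some assignment satisfies
$\Gamma+a$ and agrees with $\sigma$ on $W$.
\end{lemma}

\begin{pf}
Treat the clauses of $B\setminus\Gamma$ as always satisfied. Consider first a tree made of
clauses of $B$, rooted at a variable, with some variables \emph{pinned} to their values under
$\sigma$. Call a variable $v$ \emph{forced} if it equals $\sigma_v$ in every solution of the
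subtree below $v$ that respects the pins.

Suppose that $v$ is forced but not pinned. Then some clause directly below $v$ excludes the
value $1-\sigma_v$ when its forced children take their values under $\sigma$. This clause has
a forced child, because every coordinate of a relation takes both values. If it has exactly
one forced child $w$, then it gives an implication from $(w,\sigma_w)$ to $(v,\sigma_v)$.

Start at a forced root and descend through such clauses, always moving to the forced child with
the fewest pins in its subtree. The descent ends at a pinned variable. Each break at least
halves the number of pins in the current subtree. We have shown:
\begin{quote}
$(*)$ If the root is forced and there are fewer than $2^\ell$ pins, then some descending trail
of weight less than $\ell$ joins the root to a pin.
\end{quote}

\emph{Case 1: there is no cycle, or the cycle contains a variable $w$ of depth at least $\ell$.}
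Pin $W$. If there is a cycle, open it by giving one of its two clauses at $w$ a separate copy of
$w$, and pin both copies to $\sigma_w$. We obtain disjoint trees rooted at the variables of $a$.
They contain at most $r+1<2^\ell$ pins, all of depth at least $\ell$. By $(*)$, no variable of $a$
is forced. So any values that satisfy $a$ extend to the trees.

\emph{Case 2: there is a cycle, and all of its variables have depth less than $\ell$.}
Let $B_0$ consist of $a$ and all clauses that contain a variable of depth less than $\ell$. It is
connected and contains the cycle, so it is satisfiable by (A2). The rest of $B$ consists of disjoint
trees rooted at the variables of $B_0$. Pin $W$. Each variable $v$ of $B_0$ is reached from $a$ by a
trail inside $B_0$ that has at most $\ell$ breaks, even when its last step is counted as a break. If
$v$ were forced, we could continue this trail by the one given by $(*)$. It would then reach a
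boundary variable with weight at most $2\ell-1$, which is impossible. So no root is forced, and any
solution of $B_0$ extends to the trees.
\end{pf}

\subsection{Bound on the cost of a clause}

\begin{proposition}\label{prop:cost}
Fix $\gamma>0$. For every clause $a$ and all $\lambda,g$ satisfying (\ref{eq:range}),
\[
\E\big[\ee^{\lambda H};\,\Delta_a>g\big]\leq
\eps^{-C}\big(g^{-\gamma}+N^{-2}\big)\,\E\,\ee^{\lambda H}.
\]
\end{proposition}

\begin{pf}
Take $r=\lceil\gamma/\kappa\rceil$, and put $V=[N]\setminus I$. List the boundary variables in random
order as $x=(x_1,\dots,x_m)$. Let $\mathcal G$ record the set $I$ and the clauses of $B$ with their
arrival times, but with each name $x_i$ replaced by its index $i$. The event $\{I=I_0\}$ depends only
on the clauses meeting $I_0$, and it is invariant under permutations of the other variables. Hence,
given $\mathcal G$, the tuple $x$ is a uniform $m$-tuple of distinct elements of $V$. The clauses inside
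$V$ are independent of $x$ and have their original law.

We claim that whenever $B+a$ is not complex,
\begin{equation}\label{eq:cond}
\E\big[\ee^{\lambda H};\,\Delta_a>g\,\big|\,\mathcal G\big]\leq
Cs^{2r+1}g^{-\kappa r}\,\E\big[\ee^{\lambda H}\,\big|\,\mathcal G\big].
\end{equation}
This is trivial if $g$ is below a fixed constant or if $Ks>g^\kappa$, so assume otherwise. Then
$|I|+m\leq Ks\leq T^{1/4}$. In particular $|V|\geq N/2$. Also, conditioning a uniform element of $V^m$
to have distinct entries multiplies probabilities by at most $2$.

For $\Gamma\subseteq B$, let $\mathcal P_\Gamma$ and $\mathcal P'_\Gamma$ be the sets of boundary patterns
that extend to solutions of $\Gamma$ and of $\Gamma+a$, respectively. They are determined by $\mathcal G$.
By Lemma \ref{lem:tree} they satisfy the hypothesis of Lemma \ref{lem:exchange}.

Suppose that $\Delta_a>g$, and let $\Gamma$ consist of the clauses of $B$ that have arrived by time $H_a$.
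An assignment of lifetime $H$ satisfies $\Gamma$, so $h_{\mathcal P_\Gamma}(x)\geq H$. On the other hand,
$h_{\mathcal P'_\Gamma}(x)\leq H_a$, since otherwise some assignment satisfying $a$ would outlive $H_a$.
Thus
\[
h_{\mathcal P'_\Gamma}(x)<h_{\mathcal P_\Gamma}(x)-g
\]
for one of the $s$ initial segments $\Gamma$ of $B$ in order of arrival. Since $H\leq H_V$,
Lemma \ref{lem:exchange} bounds the left side of (\ref{eq:cond}) by $Cs^{2r+1}g^{-\kappa r}Z_V$.

It remains to compare $Z_V$ with the right side. By (A2) there is a pattern $\eta\in\mathcal P_B$, and
$H\geq h(\{\sigma:\sigma_x=\eta\})$. Apply Lemma \ref{lem:pin} with $S=\{0,1\}^V$ and $\delta=1/8$. Since
$g$ is large, we get $H\geq H_V-g$ with probability at least $1/2$ when the clauses inside $V$ have law
$\QQ_V$. Therefore
\[
\E\big[\ee^{\lambda H}\,\big|\,\mathcal G\big]\geq\tfrac12\ee^{-\lambda g}Z_V\geq Z_V/(2\ee),
\]
and (\ref{eq:cond}) follows.

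Averaging over $\mathcal G$, we obtain
\[
\E\big[\ee^{\lambda H};\,\Delta_a>g\big]\leq
\E\Big[\ee^{\lambda H}\big(Cs^{2r+1}g^{-\gamma}+\one\{B+a\text{ is complex}\}\big)\Big].
\]
When clauses are added, the first factor on the right decreases and the second increases. The Harris
inequality (P2) and Lemma \ref{lem:size} complete the proof.
\end{pf}

\section{\label{sec:transition}The transition}

\subsection{Below the percolation point}

Let $\Lambda(\lambda)=\ln\E\,\ee^{\lambda H}$ for $\lambda>0$. Apply the entropy inequality (P4) to
$\lambda H$, using $1-\ee^{-x}(1+x)\leq\min(x,1)^2$ for $x\geq0$. Proposition \ref{prop:cost} with
$\gamma=3$ gives
\begin{eqnarray*}
\lambda\Lambda'-\Lambda&\leq&T\,\ee^{-\Lambda}\int
\E\big[\ee^{\lambda H}\min(\lambda\Delta_a,1)^2\big]\,\pi(da)\\
&\leq&T\lambda^2\Big(1+\eps^{-C}\int_1^T2g\,(g^{-3}+N^{-2})\,dg\Big)\ \leq\ \eps^{-C}N\lambda^2 .
\end{eqnarray*}
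The left side equals $\lambda^2(\Lambda/\lambda)'$. Integrating, we find
$\Lambda(\lambda)\leq\lambda\E H+\eps^{-C}N\lambda^2$ for all $\lambda>0$. Letting $\lambda\to0$ for the
variance, and using Markov's inequality for the tail, we obtain
\begin{equation}\label{eq:H}
\Var H\leq\eps^{-C}N,\qquad \PP(H\geq\E H+t)\leq\exp(-\eps^Ct^2/N)\quad(t\geq0).
\end{equation}

We now pass from time to the number of clauses. Let $t_M$ be the arrival time of clause number $M$, so that
$H=\min(t_{M_*},T)$. For $M\leq CN$ and $0\leq u\leq CN$, each of the events $t_M\geq M+u$ and
$t_M\leq M-u$ has probability at most $\exp(-cu^2/N)$.

Put $\bar M=\min(M_N,T)$. By the definition of $M_N$, each of the events $H\leq\bar M+C\sqrt N$ and
$H\geq\bar M-C\sqrt N$ has probability at least $1/4$. Chebyshev's inequality then gives
\begin{equation}\label{eq:mean}
|\E H-\bar M|\leq\eps^{-C}\sqrt N .
\end{equation}
If $M_*\leq\bar M-t$, then either $H\leq\bar M-t/2$ or clause number $\lfloor\bar M-t\rfloor$ arrives late by
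at least $t/2$. Hence
\begin{equation}\label{eq:lower}
\PP(M_*\leq\bar M-t)\leq\eps^{-C}N/t^2 .
\end{equation}
Suppose now that $\alpha_N\leq\aperc-\eps$. Then $\bar M=M_N\leq T-\eps N/2$, and the same argument applied to
the upper tail gives
\begin{equation}\label{eq:upper}
\PP(M_*\geq M_N+t)\leq3\exp(-\eps^Ct^2/N)
\end{equation}
for $0\leq t\leq\eps N$. By monotonicity, (\ref{eq:upper}) holds for all $t\leq N$ with a larger $C$.

\subsection{Above the percolation point}

Above $\aperc$ there are long chains of implications. They leave so little entropy on their variables that the
annealing bound suffices.

\begin{lemma}\label{lem:super}
If $M\geq(\aperc+\eps)N$, then $F_M$ is satisfiable with probability at most $\exp(-\eps^CN)$.
\end{lemma}

\begin{pf}
A \emph{chain} of size $k$ is a sequence of $k$ literals on distinct variables, each of which implies the
preceding one. We first show that the largest chain in $F((\aperc+\eps/2)N)$ has expected size at least $\chi N$,
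where $\chi=c\eps^2$.

Choose an irreducible diagonal block of $D$ with spectral radius $1/\aperc$, and use only literals whose values
belong to this block. Run a depth-first search, restarting at an unseen variable whenever a tree is exhausted.
Keep a pool of exactly $\lceil(1-\beta)N\rceil$ unseen variables, where $\beta=c\eps$. To process a literal
$(v,b)$, scan in order of arrival for clauses that contain $v$ and have all their other variables in the pool.
After each find, mark its variables as seen and refill the pool. The children of $(v,b)$ are the literals that
imply it through the clauses found.

No variable receives two literals, because every coordinate of a relation takes both values. Different scans
examine disjoint sets of clauses. So, as long as the pool can be refilled, the search explores a Galton--Watson
forest. Its mean matrix is a multiple of the chosen block, with spectral radius at least $1+c\eps$, and its
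offspring numbers have bounded variance. The usual martingale, weighted by the Perron eigenvector, thus has
second moment at most $C/\eps$. Hence an individual of any type has infinitely many descendants with probability
at least $c\eps$.

Among the first $n$ individuals processed in such a forest, the expected number with infinitely many descendants
is at least $c\eps n$. In a depth-first search all of these lie on one line of descent. Take
$n=\lfloor c\beta N\rfloor$. The pool runs out during these $n$ steps with probability at most
$\ee^{-c\beta N}$. This proves the bound on the largest chain.

Let $M'=\lceil(\aperc+\eps/2)N\rceil$, and let $Y$ be the largest number of variable-disjoint chains of size $k$ in
$F_{M'}$. Adding or changing one clause changes $Y$ by at most $K$. Thus $\E Y\geq\chi N/k-C\sqrt N$. By the
bounded differences inequality, $Y\geq\chi N/(2k)$ except with probability $\exp(-c\chi^2N/k^2)$, provided that
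$k\leq\eps^{-C}$.

In any solution, the true literals of a chain form an initial segment. So the solutions of $F_{M'}$ show at most
$(k+1)^{N/k}$ patterns on the variables of these $Y$ chains. Each pattern gives at least $\chi N/4$ variables a
common value. By (\ref{eq:kill}), it survives the remaining $M-M'$ clauses with probability at most
$\exp(-c\eps\chi^KN)$. Choose $k\leq\eps^{-C}$ so that $k^{-1}\ln(k+1)\leq c\eps\chi^K/2$, and sum over the patterns.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:all}]
It suffices to prove each part with a fixed multiple of $\eps$ in place of $\eps$. Lemma \ref{lem:super} gives
$\alpha_N\leq\aperc+2\eps$, which is (a). Consequently $\bar M\geq M_N-3\eps N$, and (b) follows from
(\ref{eq:lower}) with $t=\eps N$.

For $M\geq(\alpha_N+2\eps)N$, the formula $F_M$ is satisfiable with probability at most $3\exp(-\eps^CN)$. This
follows from (\ref{eq:upper}) if $\alpha_N\leq\aperc-\eps$, and from Lemma \ref{lem:super} otherwise. Now take
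$M=\lceil(\alpha_N+3\eps)N\rceil$ and $\delta\leq\eps$. If some assignment violates at most $\delta N$ clauses, then
deleting some $\lfloor\delta N\rfloor$ clauses leaves a satisfiable formula. This has probability at most
\[
\binom{M}{\lfloor\delta N\rfloor}\cdot3\exp(-\eps^CN).
\]
Taking $\delta$ to be a sufficiently high power of $\eps$ proves (c).
\end{pf}

\subsection{\label{sec:width}Width and jump}

From now on $\eps$ is fixed, constants may depend on it, and $\alpha_N\leq\aperc-\eps$. By (\ref{eq:H}) and
(\ref{eq:mean}) we have $\PP(H=T)\leq\ee^{-cN}$. Proposition \ref{prop:cost} with $\lambda=0$ gives
\begin{equation}\label{eq:Delta}
\PP(\Delta_a>g)\leq C_\gamma(g^{-\gamma}+N^{-2})\quad(g\geq1),\qquad \E\Delta_a^2\leq C .
\end{equation}

\begin{pf}[Proof of Theorem \ref{thm:jump}(a)]
The two tail bounds are (\ref{eq:lower}) and (\ref{eq:upper}). For $t\geq T$, the annealing bound gives
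$\PP(t_{M_*}>t)\leq\min(\ee^{-cN},2^N\ee^{-ct})$. Thus $\E(t_{M_*}-H)^2=o(1)$. Since
$M_*=\E[t_{M_*}\mid M_*]$, we get $\Var M_*\leq\Var t_{M_*}\leq CN$.

For the lower bounds we repeat Wilson's argument \cite{wilson}. Let $c_0<1/(K(K-1))$ be a positive constant. With high
probability every component of $F_{\lfloor c_0N\rfloor}$ has at most one cycle. By (A2), we therefore have
$c_0N\leq M_*\leq A_0N$ with high probability.

Among the first $\lceil2A_0N\rceil$ clauses, call one \emph{isolated} if it shares no variable with the others. Condition
on the unordered collection of these clauses and on the relative order of those that are not isolated. Isolated clauses do
not affect satisfiability. So $M_*$ is the position of a particular non-isolated clause in a uniformly random interleaving
of the two kinds. With high probability there are at least $cN$ isolated clauses, and at least $cN$ non-isolated clauses on
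each side of this one. Its position then has a negative hypergeometric law, whose point probabilities are $O(N^{-1/2})$ by
Stirling's formula. This gives the last assertion of (a), with any center in place of $M_N$. Hence $\Var M_*\geq cN$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:jump}(b)]
We may assume $\delta\leq1$. For $t<H$ put $\varphi_t=\varphi(F(t))=\pi\{a:H_a\leq t\}$. This is the rate at which the formula
becomes unsatisfiable. By the Mecke formula, for every $g\geq1$,
\begin{eqnarray*}
\PP\big(H<T,\ \varphi(F_{M_*-1})\leq\delta\big)&=&\E\int_0^H\varphi_t\,\one\{\varphi_t\leq\delta\}\,dt\\
&\leq&\delta g+\E\int_0^{(H-g)_+}\varphi_t\,dt\ =\ \delta g+\int\E(\Delta_a-g)_+\,\pi(da).
\end{eqnarray*}
By (\ref{eq:Delta}) the last term is at most $C/g+C/N$. The choice $g=\delta^{-1/2}$ proves the first bound.

For the second bound we may assume $j\geq2$. On the event $M_*\leq j$ the forbidden fraction is zero. Otherwise, since the
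arrival times are independent of the sequence of clauses, $t_{M_*}-t_{M_*-j}>j/2$ except with probability $\ee^{-cj}$. When this
holds and $H<T$, we have $\varphi(F_{M_*-j})\leq\pi\{a:\Delta_a>j/2\}$. Now apply (\ref{eq:Delta}).
\end{pf}

\subsection{Suppressing the fluctuations}

\begin{pf}[Proof of Theorem \ref{thm:jump}(c)]
Put $t_0=M_N-N^{2/3}$, and realize $F_{M_0}$ as $F(t_0)$. Let
\[
\tilde H=\max(H,t_0),\qquad f=\E[\tilde H\mid F(t_0)].
\]
The variable $\tilde H$ does not depend on the times of the arrivals before $t_0$. So $f$ is a function of the multiplicities of
the possible clauses in $F(t_0)$. These are finitely many independent Poisson variables.

By (\ref{eq:H}) and (\ref{eq:mean}), we have $\PP(H\leq t_0)=o(1)$ and $\PP(H>t_0+2N^{2/3})\leq\exp(-cN^{1/3})$. The Poincar\'e
inequality (P3), applied to the clauses arriving after $t_0$, therefore gives
\begin{equation}\label{eq:late}
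\E(\tilde H-f)^2\leq\int\E\big[\Delta_a^2\,(H-t_0)_+\big]\,\pi(da)\leq CN^{2/3}.
\end{equation}

Expand $f=\sum_kf_k$ in orthogonal polynomials, where $f_k$ has degree $k$, and put $f_{\leq J}=\sum_{k\leq J}f_k$. Adding $a$ to
$F(t_0)$ changes $f$ by at most $\E[\Delta_a\mid F(t_0)]$. By (P3) and (\ref{eq:Delta}), we get $\sum_kk\,\E f_k^2\leq CN$. Hence
\begin{equation}\label{eq:low}
\E(f-f_{\leq J})^2\leq CN/J .
\end{equation}

The polynomial $f_{\leq J}$ is invariant under permutations of the variables, because $f$ is. Write it in the basis of falling
factorials and collect orbits. It becomes a linear combination of the numbers of copies of formulae with at most $J$ clauses.

Each of these numbers is a function of $X_J$, by induction on the number of components. Indeed, multiply the counts of the components
of a formula, and classify the resulting tuples of copies by their union. The union is either the formula itself, or a formula with
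fewer components and no more clauses.

The number $M_0$ is also a function of $X_J$. Define $\Phi_{N,J}=M_0-t_0+f_{\leq J}$. With high probability
$t_0<H\leq t_0+2N^{2/3}<T$, and then $M_*-M_0$ is the number of arrivals in $(t_0,H]$. By Kolmogorov's maximal inequality, this number
differs from $H-t_0$ by $O(N^{1/3})$ in probability. Together with (\ref{eq:late}), (\ref{eq:low}) and Chebyshev's inequality, this
proves (c).
\end{pf}

\section{\label{sec:samples}Sample problems}

Condition (A2) holds whenever every projection of every relation on two coordinates has at least three elements. To see this, orient
the cycle, if there is one. Each clause on it forbids at most one pair of values of its two cycle variables, and we set the second of
these variables so as to avoid that pair. The remaining variables are then assigned outward along the trees. All the ensembles below
are admissible by this test.

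\textit{$K$-XOR-SAT and $K$-SAT.} For $K\geq3$ there are no implications, so $\aperc=\infty$ and Theorem \ref{thm:jump} holds for all
large $N$. The same is true of not-all-equal constraints. For $K$-SAT this recovers the linear variance of \cite{oaivar} and adds a
Gaussian upper tail.

\textit{Positive $1$-in-$K$-SAT.} For $K\geq3$, a true variable forces its neighbors to be false, while a false variable forces nothing.
The only nonzero entry of $D$ is $D_{01}=K(K-1)$. So $D$ is nilpotent and again $\aperc=\infty$. The transition simulated in \cite{ksm}
therefore has $\nu=2$, and its forbidden fraction jumps.

\textit{$1$-in-$3$-SAT with biased negations.} Negate each variable occurrence independently with probability $q\leq1/2$. Then
$\aperc=1/[12q(1-q)]$. The threshold equals $\aperc$ for $q\geq0.2726$ \cite{rsz}. On the other hand, any assignment satisfies a random
clause with probability at most $4/9+o(1)$. The annealing bound thus gives $\alpha_N\leq\ln2/\ln(9/4)+o(1)<0.86$, and
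Theorem \ref{thm:jump} applies for $q\leq0.1$. Both alternatives occur within this one family.

\textit{Mixtures of $2$-SAT and $3$-SAT.} Let a fraction $q$ of the clauses have length three. Then $\aperc=1/(1-q)$, and the threshold
equals $\aperc$ for $q\leq2/5$ \cite{akkk}. Theorem \ref{thm:jump} shows that the forbidden fraction jumps, and that $\nu=2$, at every $q$
for which the threshold stays bounded away from $1/(1-q)$. This agrees with the change from a continuous to a discontinuous transition
proposed in \cite{mzkst}. By the annealing bound, these values of $q$ include all $q\geq0.76$.

\section{\label{sec:summary}Summary}

We have shown that a sharp Boolean satisfiability transition which stays away from the percolation point has exponent $\nu=2$, and that its
forbidden fraction jumps within a bounded number of steps. The fluctuations of its location are, to leading order, a function of the counts of
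small subformulae. Fixing enough local parameters therefore suppresses all but an arbitrarily small part of them.

For every admissible ensemble, including those whose transition is at the percolation point, the probability of satisfiability is exponentially
small above the transition. Consequently, a lower bound of $\ee^{-o(N)}$ on that probability at one density proves satisfiability with high
probability at every smaller density. A second moment calculation need only be accurate at the level of entropy densities.

Our results do not determine the exponent at the percolation point, where we obtain only a polynomial bound on the window. Nor do they cover
variables with more than two values. Lemma \ref{lem:pin} uses the fact that a Boolean variable which has lost one value is frozen, and a larger
domain would need a substitute for this step.

\appendix

\section{Facts about Poisson processes}

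Let $\omega$ be a Poisson process with finite intensity measure $\mu$, and write $\nabla_xf=f(\omega+\delta_x)-f(\omega)$. In the text, $x$ is a
clause together with an arrival time in $[0,T]$, and $\mu$ is the product of $\pi$ and Lebesgue measure. Facts (P1)--(P3) can be found in
\cite{lp}, and (P4) is due to Wu \cite{wu}.

\begin{enumerate}
\item[(P1)] \emph{Mecke formula.} For $G\geq0$, the expected sum of $G(x_1,\dots,x_k,\omega)$ over ordered $k$-tuples of distinct points of
$\omega$ equals
\[
\int\E\,G(x_1,\dots,x_k,\omega+\delta_{x_1}+\dots+\delta_{x_k})\,\mu(dx_1)\cdots\mu(dx_k).
\]
\item[(P2)] \emph{Harris inequality.} If $f$ is increasing, $f'$ is decreasing, and both are square integrable, then $\E[ff']\leq\E f\,\E f'$.
\item[(P3)] \emph{Poincar\'e inequality.} For bounded $f$ with chaos expansion $f=\sum_kf_k$,
\[
\Var f\leq\sum_{k\geq1}k\,\E f_k^2=\int\E(\nabla_xf)^2\,\mu(dx).
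\]
On a finite space, $f_k$ is the component of total degree $k$ in the expansion of $f$ in products of Charlier polynomials.
\item[(P4)] \emph{Entropy inequality.} For bounded $f$,
\[
\E[f\ee^f]-\E\ee^f\ln\E\ee^f\leq
\int\E\Big[\ee^f\big(\ee^{\nabla_xf}\nabla_xf-\ee^{\nabla_xf}+1\big)\Big]\,\mu(dx).
\]
\end{enumerate}

\end{document}
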